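\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,bm,fullpage}
\usepackage[authoryear,round]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\newtheorem{cond}[prop]{Condition}
\theoremstyle{remark}
\newtheorem{remark}[prop]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lc}{\mathcal{L}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\p}{\overset{\P}{\to}}
\newcommand{\floor}[1]{\lfloor #1 \rfloor}

\title{A short derivation of the null asymptotics of open-end monitoring
procedures based on the empirical distribution function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Holmes, Kojadinovic and
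Verhoijsen on the limiting null distribution of their open-end monitoring
procedure for multivariate observations. A time shift reduces the two
approximating Brownian motions to one, and a one-sided comparison of suprema
removes the need for uniform continuity on an unbounded domain. The full
conclusion is obtained from only one of the two approximations originally
assumed. Two variants of the theorem anticipated by these authors follow from
the same argument.
\end{abstract}

\section{Introduction}

Sequential change-point detection has its roots in industrial quality control,
where a procedure is tuned through the average time that it takes to raise a
false alarm. \cite{ChuStiWhi96} recast the problem as a statistical test, so
that the quantity under control is the probability of \emph{ever} raising one.
Calibrating such a test requires the limiting distribution of a supremum taken
over the entire monitoring period.

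The setting is the following. A \emph{learning sample}
$\bm X_1,\dots,\bm X_m$ of $d$-dimensional observations with common
distribution function (d.f.) $F$ is available. Further observations are then
examined one at a time in order to test
\begin{equation}
  \label{eq:H0}
  H_0: \text{ the time series } (\bm X_i)_{i \in \N} \text{ is stationary.}
\end{equation}
The procedure is called \emph{open-end} if no final time is fixed in advance.

A functional central limit theorem only describes bounded time intervals, so
open-end procedures call for more. One possibility is to control late monitoring
times by a separate estimate, such as a H\'ajek--R\'enyi or other maximal
inequality \citep[see, e.g.,][]{KirWeb18,BasKut25,ZhaKutSha26}. Another is to
approximate the partial sums by Brownian motions over the whole time axis. It is
then customary to use two independent Brownian motions, one for the learning
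sample and one for the monitoring period
\citep[see, e.g.,][]{HorHusKokSte04,AueHor04,GosKleDet21}. For their backward
cumulative sum (CUSUM) procedure, \citet[Section~5]{OttBre23} start instead from
a single strong invariance principle.

Building on \cite{GosKleDet21} and \cite{HolKoj21}, \cite{HolKojVer24} proposed
an open-end procedure that compares empirical d.f.s at finitely many points.
Their main result, Theorem~2.6, identifies its limiting null distribution under
an approximation with two Brownian motions. The only proof that we know of is
the original one. It consists of four lemmas and a comparison of covariance
functions, and it imports a further lemma from \cite{HolKoj21}. Our purpose is
to prove the same theorem in about a page. The only probabilistic results used
are Slutsky's lemma and three properties of Brownian motion: continuity of the
paths, scaling, and integrability of the maximum over a bounded interval.

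The second section states the theorem and compares the new argument with earlier
ones. The third section records two by-products, and the fourth contains some
closing comments. The theorem is proven in Appendix~\ref{app:thm} and the
by-products in Appendix~\ref{app:props}.

Limits are taken as $m \to \infty$ when nothing else is specified, and
`$\leadsto$' stands for convergence in distribution. The letters $j,k,m,n,r$
denote integers, while $s$ and $t$ denote real numbers. Stationarity has its
usual strict meaning (see, however, Remark~\ref{rem:glue}). Statements of
\cite{HolKojVer24} are numbered as in the arXiv version of that work.

\section{The detector, the threshold function and their asymptotics}

\subsection{The detector and the threshold function}

Fix $p \geq 1$ points $\bm x_1,\dots,\bm x_p \in \R^d$. With vector inequalities
read coordinate by coordinate, put
\[
  \bm Y_i = \big(\1(\bm X_i \leq \bm x_1),\dots,\1(\bm X_i \leq \bm x_p)\big)
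  \qquad \text{and} \qquad
  \bar{\bm Y}_{j:k} = \frac{1}{k-j+1} \sum_{i=j}^k \bm Y_i,
  \quad 1 \leq j \leq k.
\]
Thus $\bar{\bm Y}_{j:k}$ lists the values at the chosen points of the empirical
d.f.\ $F_{j:k}$ of $\bm X_j,\dots,\bm X_k$. Let the symmetric matrix $\Sigma_m$
be an estimator, computed from the learning sample, of
\begin{equation}
  \label{eq:sigma}
  \Sigma = \Cov(\bm Y_1,\bm Y_1)
  + \sum_{i=2}^\infty \{\Cov(\bm Y_1,\bm Y_i) + \Cov(\bm Y_i,\bm Y_1)\}.
\end{equation}
Write $I_p$ for the identity matrix, $\|\cdot\|_2$ for the Euclidean norm and,
if $M$ is positive-definite, $\|\bm y\|_M = (\bm y^\top M \bm y/p)^{1/2}$. The
\emph{detector} of \cite{HolKojVer24} is
\begin{equation}
  \label{eq:Dm}
  D_m(k) = \max_{m \leq j < k} \frac{j(k-j)}{m^{3/2}}
  \|\bar{\bm Y}_{1:j} - \bar{\bm Y}_{j+1:k}\|_{\Sigma_m^{-1}}, \qquad k > m.
\end{equation}
It may be given any value when $\Sigma_m$ is not positive-definite, an event
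whose probability tends to zero under the assumptions made below.

The \emph{threshold function} is $w(t) = q\,t^{3/2+\eta}$, $t \geq 1$, where
$q,\eta > 0$, and an alarm is raised at the first $k$ such that
$D_m(k) > w(k/m)$. An alarm therefore occurs if and only if
\[
  T_m = \sup_{k > m}\, (m/k)^{3/2+\eta} D_m(k)
\]
exceeds $q$.

\subsection{Asymptotics under the null}

We work under Conditions~2.3 and~2.5 of \cite{HolKojVer24}, which can be
formulated as follows.

\begin{cond}[Nondegeneracy]
  \label{cond:sigma}
  The series in~\eqref{eq:sigma} converges and $\Sigma$ is positive-definite.
\end{cond}

\begin{cond}[Brownian approximation]
  \label{cond:approx}
  The sequence $(\bm Y_i)_{i \in \N}$ is stationary and
  Condition~\ref{cond:sigma} holds. The sequence can be realized on a
  probability space that also carries, for every $m$, a pair
  $\bm W_{1,m}, \bm W_{2,m}$ of independent standard Brownian motions in $\R^p$,
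  in such a way that, for some $\xi \in (0,1/2)$,
  \begin{align}
    \label{eq:approx1}
    \sup_{k > m}\, (k-m)^{-\xi} \bigg\| \sum_{i=m+1}^k \{\bm Y_i - \Ex(\bm Y_1)\}
    - \Sigma^{1/2} \bm W_{1,m}(k-m) \bigg\|_2 &= O_\P(1), \\
    \label{eq:approx2}
    m^{-\xi} \bigg\| \sum_{i=1}^m \{\bm Y_i - \Ex(\bm Y_1)\}
    - \Sigma^{1/2} \bm W_{2,m}(m) \bigg\|_2 &= O_\P(1).
  \end{align}
\end{cond}

The next statement, whose proof is in Appendix~\ref{app:thm}, is Theorem~2.6 of
the same reference.

\begin{thm}
  \label{thm:H0}
  Suppose that Condition~\ref{cond:approx} holds and that $\Sigma_m \p \Sigma$,
  and let $\bm W$ be a standard Brownian motion in $\R^p$. Then, for every
  $\eta > 0$, the random variable
  \[
    \Lc_{p,\eta} = \sup_{1 \leq s \leq t < \infty}
    t^{-3/2-\eta} \|t \bm W(s) - s \bm W(t)\|_{I_p}
  \]
  is almost surely finite, and $T_m \leadsto \Lc_{p,\eta}$.
\end{thm}

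Three observations account for the brevity of the proof. The lemma numbers below
refer to \cite{HolKojVer24}.
\begin{itemize}
\item By stationarity, $(\bm Y_{m+i})_{i \in \N}$ is a copy of the \emph{whole}
  series, learning sample included. Hence~\eqref{eq:approx1} already couples a
  copy of all the data with one Brownian motion, and
  neither~\eqref{eq:approx2} nor $\bm W_{2,m}$ is needed. The four error terms
  of Lemma~A.1 become one. The limit also appears directly in its final form, so
  no covariance functions have to be compared.
\item A supremum over a grid never exceeds the supremum over the full domain.
  Only a lower bound has to be proven, and this can be done one point at a time.
  The uniform continuity on $\{1 \leq s \leq t < \infty\}$, which Lemma~A.2
  imports from \cite{HolKoj21} for use in Lemma~A.3, is thus unnecessary. So is
  any truncation of the time axis.
\item Estimating $\Sigma$ changes the norm in~\eqref{eq:Dm}, and therefore
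  $T_m$, by a \emph{factor} that tends to one. This replaces the additive error
  bound of Lemma~A.4 and its tightness argument.
\end{itemize}

\begin{remark}
  The remaining ingredients are borrowed. Writing the detector in terms of
  centered partial sums, rescaling the Brownian motion and extracting a factor
  $m^{\xi-1/2}$ from the approximation error are all part of the original proof.
  Invariance principles for weighted suprema over an infinite horizon go back to
  \cite{Mul68} and \cite{RobSie70}. Passing to a functional of a single Brownian
  motion is also the approach of \cite{OttBre23}, who assume a coupling of that
  form from the outset.
\end{remark}

\section{Two further asymptotic results under the null}

The results of this section play no role in the proof of Theorem~\ref{thm:H0}.
They confirm what was anticipated, without detailed proof, in Remarks~2.11
and~2.13 of \cite{HolKojVer24}; for the first one, see also Remark~3.5 of
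\cite{HolKoj21}. Both are established in Appendix~\ref{app:props}.

\subsection{More slowly growing threshold functions}

The factor $t^\eta$ in the threshold function can be lowered to the order
$\sqrt{\log\log t}$.

\begin{prop}
  \label{prop:h}
  Let $h:[1,\infty) \to [1,\infty)$ be continuous and nondecreasing, with
  $\liminf_{t \to \infty} h(t)/\sqrt{\log\log t} > 0$. Under the assumptions of
  Theorem~\ref{thm:H0},
  \[
    \sup_{k > m} \frac{D_m(k)}{(k/m)^{3/2} h(k/m)} \leadsto
    \sup_{1 \leq s \leq t < \infty}
    \frac{\|t \bm W(s) - s \bm W(t)\|_{I_p}}{t^{3/2} h(t)},
  \]
  and the limit is finite with probability one.
\end{prop}

\subsection{The detector based on the supremum norm}

Let $\|\cdot\|_\infty$ be the supremum norm for functions on $\R^d$ and consider
\[
  D_m^{\sup}(k) = \max_{m \leq j < k} \frac{j(k-j)}{m^{3/2}}
  \|F_{1:j} - F_{j+1:k}\|_\infty, \qquad k > m.
\]
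Let $\Lambda(\bm x,\bm y)$ be the off-diagonal entry of~\eqref{eq:sigma} when
$p = 2$ and $(\bm x_1,\bm x_2) = (\bm x,\bm y)$. Using the superscript $[\ell]$
for coordinates and for univariate margins, define the pseudo-metric
\[
  \rho\big((s,\bm x),(t,\bm y)\big) = |s-t|
  + \sum_{\ell=1}^d |F^{[\ell]}(x^{[\ell]}) - F^{[\ell]}(y^{[\ell]})|.
\]

\begin{cond}[Kiefer approximation]
  \label{cond:K}
  The hypothesis $H_0$ in~\eqref{eq:H0} holds, $\Lambda$ is well defined, and
  $(\bm X_i)_{i \in \N}$ can be realized jointly with a centered Gaussian
  process $K$ on $[0,\infty) \times \R^d$ with covariance function
  $\min(s,t)\Lambda(\bm x,\bm y)$ such that, almost surely,
  \begin{itemize}
  \item[\textup{(i)}] $K$ is uniformly $\rho$-continuous on $[0,n] \times \R^d$
    for every $n \in \N$, and
  \item[\textup{(ii)}] $\|k(F_{1:k} - F) - K(k,\cdot)\|_\infty = o(\sqrt{k})$ as
    $k \to \infty$.
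  \end{itemize}
\end{cond}

By Theorem~3.1 of \cite{DedMerRio14}, this condition is met by every stationary
series whose absolute regularity coefficients satisfy $\beta_r = O(r^{-a})$ as
$r \to \infty$ for some $a > 1$.

\begin{prop}
  \label{prop:sup}
  Under Condition~\ref{cond:K}, for every $\eta > 0$,
  \[
    \sup_{k > m}\, (m/k)^{3/2+\eta} D_m^{\sup}(k) \leadsto
    \sup_{1 \leq s \leq t < \infty}
    t^{-3/2-\eta} \|t K(s,\cdot) - s K(t,\cdot)\|_\infty,
  \]
  and the limit is finite with probability one.
\end{prop}

\section{Concluding remarks}

We close with two comments on the scope of the argument.
\begin{itemize}
\item The strict positivity of $\eta$ serves only to make the limit finite. The
  approximation error is already negligible for $\eta = 0$, and the passage from
  discrete to continuous time requires no decay at infinity.
\item As in the original theorem, the evaluation points are fixed and
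  Condition~\ref{cond:approx} is a hypothesis. Mixing assumptions that imply it
  can be found in Proposition~2.8 of \cite{HolKojVer24}. We have not considered
  points selected from the data.
\end{itemize}

\appendix

\section{Proof of Theorem~\ref{thm:H0}}
\label{app:thm}

Abbreviate $\|\cdot\|_{I_p}$ to $\|\cdot\|$. For an $\R^p$-valued function
$\bm f$ defined at least on $\N$, let
\[
  N_m(\bm f) = \sup_{m \leq j \leq k < \infty}
  (m/k)^{\eta}\, k^{-3/2} \|k \bm f(j) - j \bm f(k)\| \in [0,\infty].
\]
As a countable supremum of continuous seminorms, $N_m$ is measurable and obeys
the triangle inequality. We shall twice use the elementary bound
\begin{equation}
  \label{eq:basic}
  t^{-3/2} \|t \bm y - s \bm z\| \leq s^{-1/2} \|\bm y\| + t^{-1/2} \|\bm z\|,
  \qquad 0 < s \leq t, \quad \bm y, \bm z \in \R^p.
\end{equation}

\begin{proof}[\bf Proof of Theorem~\ref{thm:H0}]
\emph{Step 1: the limit is finite.} Let
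$G(s,t) = t^{-3/2-\eta} \|t \bm W(s) - s \bm W(t)\|$, so that
$\Lc_{p,\eta} = \sup_{1 \leq s \leq t} G(s,t)$. Use~\eqref{eq:basic} and
$t^{-\eta} \leq s^{-\eta}$, and then cut $[1,\infty)$ into the intervals
$[2^r,2^{r+1})$, to get
\begin{equation}
  \label{eq:finite}
  \Lc_{p,\eta} \leq 2 \sup_{t \geq 1} t^{-1/2-\eta} \|\bm W(t)\|
  \leq 2 \sum_{r=0}^\infty 2^{-r(1/2+\eta)}
  \sup_{0 \leq t \leq 2^{r+1}} \|\bm W(t)\|.
\end{equation}
By Brownian scaling, the right-hand side has expectation
$2c \sum_{r \geq 0} 2^{-r\eta}$, where
$c = \Ex \sup_{0 \leq t \leq 2} \|\bm W(t)\|$ is finite by Doob's inequality.
Hence $\Lc_{p,\eta} < \infty$ almost surely.

\smallskip
\emph{Step 2: Brownian motion.} The processes $\bm W$ and
$\sqrt{m}\, \bm W(\cdot/m)$ have the same law, so $N_m(\bm W)$ is distributed as
$L_m = \sup_{m \leq j \leq k} G(j/m,k/m)$. For all $1 \leq s \leq t$,
\[
  G\big(\floor{ms}/m, \floor{mt}/m\big) \leq L_m \leq \Lc_{p,\eta}.
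\]
On every continuous path of $\bm W$, the left-hand side tends to $G(s,t)$, so
that $G(s,t) \leq \liminf L_m \leq \limsup L_m \leq \Lc_{p,\eta}$. Taking the
supremum over $(s,t)$ shows that $L_m \to \Lc_{p,\eta}$ on every such path. Thus
$N_m(\bm W)$ is almost surely finite and $N_m(\bm W) \leadsto \Lc_{p,\eta}$.

\smallskip
\emph{Step 3: the time shift.} For $n \geq 0$ and $k \geq 1$, let
$\bm S_n(k) = \Sigma^{-1/2} \sum_{i=n+1}^{n+k} \{\bm Y_i - \Ex(\bm Y_1)\}$.
Renaming $k-m$ as $k$ in~\eqref{eq:approx1} and multiplying by the fixed matrix
$\Sigma^{-1/2}$ gives
\[
  V_m = \sup_{k \geq 1} k^{-\xi} \|\bm S_m(k) - \bm W_{1,m}(k)\| = O_\P(1).
\]
By the triangle inequality, the bound $(m/k)^\eta \leq 1$ and~\eqref{eq:basic},
\begin{equation}
  \label{eq:couple}
  \begin{split}
  |N_m(\bm S_m) - N_m(\bm W_{1,m})| &\leq N_m(\bm S_m - \bm W_{1,m}) \\
  &\leq 2 \sup_{k \geq m} k^{-1/2} \|\bm S_m(k) - \bm W_{1,m}(k)\|
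  \leq 2 m^{\xi-1/2} V_m \p 0.
  \end{split}
\end{equation}
Step~2 and Slutsky's lemma yield $N_m(\bm S_m) \leadsto \Lc_{p,\eta}$. By
stationarity, the sequences $\bm S_0$ and $\bm S_m$ have the same law. Therefore
$N_m(\bm S_0) \leadsto \Lc_{p,\eta}$.

\smallskip
\emph{Step 4: the estimated covariance matrix.} We may work on the event that
$\Sigma_m$ is positive-definite, since its probability tends to one. Let $a_m$
and $b_m$ be the square roots of the smallest and largest eigenvalues of
$\Sigma^{1/2} \Sigma_m^{-1} \Sigma^{1/2}$. Then
$a_m \|\bm y\| \leq \|\Sigma^{1/2} \bm y\|_{\Sigma_m^{-1}} \leq b_m \|\bm y\|$
for all $\bm y \in \R^p$. Because
\begin{equation}
  \label{eq:cusum}
  j(k-j) (\bar{\bm Y}_{1:j} - \bar{\bm Y}_{j+1:k})
  = \Sigma^{1/2} \{k \bm S_0(j) - j \bm S_0(k)\}, \qquad 1 \leq j < k,
\end{equation}
and because the terms with $j = k$ in $N_m$ vanish, it follows that
\[
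  a_m N_m(\bm S_0) \leq T_m \leq b_m N_m(\bm S_0).
\]
As $\Sigma^{1/2} \Sigma_m^{-1} \Sigma^{1/2} \p I_p$, both $a_m$ and $b_m$ tend
to one in probability. Hence $T_m = \{1 + o_\P(1)\} N_m(\bm S_0)$, and
$T_m \leadsto \Lc_{p,\eta}$ by Step~3 and Slutsky's lemma.
\end{proof}

\begin{remark}
  \label{rem:glue}
  Nothing is lost if stationarity in Condition~\ref{cond:approx} is read in the
  weak sense, as~\eqref{eq:approx2} can then take the place of the shift.
  Indeed, by independence,
  $\bm B_m(t) = \bm W_{2,m}(\min(t,m)) + \bm W_{1,m}(\max(t-m,0))$ is a standard
  Brownian motion. Adding~\eqref{eq:approx1} and~\eqref{eq:approx2} gives
  $\sup_{k \geq m} k^{-\xi} \|\bm S_0(k) - \bm B_m(k)\| = O_\P(1)$. With this
  supremum as $V_m$, \eqref{eq:couple} holds for the pair $(\bm S_0,\bm B_m)$
  and gives $N_m(\bm S_0) \leadsto \Lc_{p,\eta}$ directly.
\end{remark}

\section{Proofs of Propositions~\ref{prop:h} and~\ref{prop:sup}}
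\label{app:props}

\begin{proof}[\bf Proof of Proposition~\ref{prop:h}]
In Appendix~\ref{app:thm}, replace the weight $t^{-\eta}$ by $1/h(t)$ and,
accordingly, $(m/k)^\eta$ by $1/h(k/m)$. Since $h$ is nondecreasing, the first
inequality in~\eqref{eq:finite} bounds the limit by
$2 \sup_{t \geq 1} \|\bm W(t)\|/\{\sqrt{t}\, h(t)\}$. This is almost surely
finite by continuity of the paths and the law of the iterated logarithm, which
gives $\|\bm W(t)\| = O(\sqrt{t \log\log t})$ almost surely as $t \to \infty$.
Steps~2 to~4 otherwise use only that the weight is continuous with values in
$(0,1]$, and so apply unchanged.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:sup}]
Each set $[0,n] \times \R^d$ is totally bounded for $\rho$. By
Condition~\ref{cond:K}~(i), $t \mapsto K(t,\cdot)$ is therefore almost surely a
continuous map into the space of bounded functions on $\R^d$ equipped with
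$\|\cdot\|_\infty$. Define $N_m$ and $G$ with this norm and with $K$ in place of
$\bm W$; inequality~\eqref{eq:basic} holds in any normed space. The functions
$K(t,\cdot)$, $F$ and $F_{j:k}$ are continuous from above, so all suprema can be
restricted to rational arguments. They are thus measurable, and their laws are
determined by finite-dimensional distributions.

The form of its covariance function shows that $K$ has the Brownian scaling
property in $t$. Moreover,
$\Ex \sup_{0 \leq t \leq 2} \|K(t,\cdot)\|_\infty < \infty$, because the
supremum of the absolute values of a countable centered Gaussian family is
integrable whenever it is almost surely finite \citep{Fer70}. Steps~1 and~2
therefore apply to $K$: the stated limit is almost surely finite, as is
$N_m(K)$, and $N_m(K)$ converges to it in distribution.

Finally, let $R(k) = k(F_{1:k} - F)$. As in~\eqref{eq:cusum},
$j(k-j)(F_{1:j} - F_{j+1:k}) = k R(j) - j R(k)$, so the statistic of interest
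equals $N_m(R)$. The first two inequalities in~\eqref{eq:couple} give
\[
  |N_m(R) - N_m(K)| \leq 2 \sup_{k \geq m} k^{-1/2} \|R(k) - K(k,\cdot)\|_\infty,
\]
which tends to zero almost surely by Condition~\ref{cond:K}~(ii). Slutsky's
lemma completes the proof.
\end{proof}

\end{document}
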